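\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pto}{\overset{\mathrm{p}}{\to}}
\newcommand{\dto}{\overset{\mathrm{D}}{\to}}

\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{Short Proofs of Limit Theorems for Averages of Many Particle Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of Brown's law of large numbers for the {\it particle swarm filter}, at full strength and under weaker assumptions. One identity for characteristic functions replaces the limit theory of triangular arrays, and dominated convergence replaces uniform convergence in the parameter. Brown's central limit theorem is shown to be false as stated, and the same identity proves a corrected version.
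\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Overview}

A forecaster who does not know the parameter of a state-space model can draw $M$ parameter values, run a filter with $N$ particles at each, and take a weighted average of the results. \citet{brown} calls this the {\it particle swarm filter} and supports it with a law of large numbers (his Theorem~4) and a central limit theorem (his Theorem~8).

This paper proves the law of large numbers from first principles. Given one generation of particles, the ancestor--offspring pairs of the next are independent and identically distributed (iid). A sum over them therefore has a characteristic function of the form
\[
\E\big[(1+z_N/N)^N\big],
\]
where $z_N$ is an average over the \emph{previous} generation. Induction on time supplies the limit of $z_N$. A first-order expansion gives consistency of each filter for every integrable function, and a second-order expansion gives asymptotic normality. Passing from one filter to the swarm then takes one inequality and dominated convergence.

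Brown's central limit theorem cannot be proved as stated, because it is false. It scales the whole error by $\sqrt{MN}$, while the error from sampling the parameters is of order $M^{-1/2}$ for every $N$. We prove that his limit law does arise when each of the two sources of error is given its own scale and the limits are taken in the order his proof uses.

\subsection{Related Work}

Brown's proof of consistency has three layers. It quotes a conditional law of large numbers for triangular arrays \citep[Proposition~9.5.7]{cmr}, verifies its conditions separately for mutation and for resampling, and then quotes the uniform convergence theorem of \citet{newey}. His treatment of normality adds a conditional central limit theorem \citep[Proposition~9.5.12]{cmr} and two more verifications. None of these results is used here. Theorems~\ref{thm:sisr}--\ref{thm:clt} rely only on elementary inequalities, dominated convergence, the theorems of L\'evy and Slutsky, and the classical limit theorems for iid sums.

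The statements about a single filter are known. The central limit theorem goes back to \citet{dmg}. The closest proofs are the inductions of \citet{chopin} and \citet{kunsch}, and \citet{dm} develop the triangular array approach in general. In the usual induction, as in Chopin's, one splits the error into a conditional mean and a centred fluctuation, applies a conditional limit theorem to the latter, and recombines the two. Our simplification is to leave the conditional mean inside $z_N$, so that there is no Lindeberg or Lyapunov condition to check. For bounded functions, consistency already has a short mean-square proof \citep{cd}. The argument here treats all integrable functions directly.

The ingredients are old. Viewing resampling and mutation as one conditionally iid draw is standard \citep{delmoral}. The limit $(1+z/N)^N\to e^z$ is the textbook route to the iid limit theorems, and conditioning to reach the iid case is the usual device for exchangeable variables \citep{blum}. Averages of independent filters with a known parameter are studied by \citet{verge} and \citet{cmrios}. The moment and bias estimates in our supplementary Proposition~\ref{prop:joint} follow the ideas of those two papers.

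Section~\ref{sec:defs} sets up the algorithm. Section~\ref{sec:results} contains the results, with the law of large numbers in Theorem~\ref{thm:lln} and the corrected central limit theorem in Theorem~\ref{thm:clt}. Section~\ref{sec:examples} gives two counterexamples. The proofs for individual filters are in \ref{app}.

\section{Definitions and Algorithms}\label{sec:defs}

\subsection{General Notation}

We write $\nu(k)=\int k\,d\nu$. For a kernel $Q$, put $Qk(x)=\int Q(x,dx')k(x,x')$, where $k$ may depend on $x'$ alone. The measure $\phi\otimes Q$ on pairs is given by $(\phi\otimes Q)(k)=\phi(Qk)$. All functions and kernels are jointly measurable in their arguments, including the parameter.

Our $M$ and $N$ are Brown's $N_\theta$ and $N_X$. A \emph{joint} limit lets $M,N\to\infty$ with no relation between them. An \emph{iterated} limit lets $N\to\infty$ first and then $M\to\infty$.

\subsection{State-Space Models}

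For each $\theta\in\Theta$, the hidden chain on $\mathsf X$ has initial law $\mu_\theta$ and transition kernel $F_\theta$, and the observation density is $g_\theta$. The observations $y_1,y_2,\dots$ are fixed. Put
\[
T_{\theta,t}(x,dx')=F_\theta(x,dx')\,g_\theta(x',y_t),
\]
with $\mu_\theta$ in place of $F_\theta(x,\cdot)$ when $t=1$. Starting from an arbitrary point mass $\phi_{\theta,0}$, the filtering distributions are
\[
\phi_{\theta,t}(f)=\phi_{\theta,t-1}(T_{\theta,t}f)/c_{\theta,t},
\qquad c_{\theta,t}=\phi_{\theta,t-1}(T_{\theta,t}1).
\]

\subsection{Quantities of Interest}

Fix a prior $\pi$, a time $t\ge 1$ and a real function $f$ of the state, which may also depend on $\theta$. The target is
\[
\pi\phi_t(f)=\pi(m),\qquad\text{where } m(\theta)=\phi_{\theta,t}(f).
\]

\subsection{Particle Filters}

We omit $\theta$ whenever it is fixed. Let $Q_t$ be proposal kernels and $w_t$ weight functions with $T_t(x,dx')=w_t(x,x')Q_t(x,dx')$. At $t=1$ neither depends on $x$. Write $w_tf$ for the function $w_t(x,x')f(x')$.

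Sequential importance sampling with resampling (SISR) starts from $\hat\phi_0=\phi_0$. At time $t$, independently for $j=1,\dots,N$, it resamples an ancestor from $\hat\phi_{t-1}$ and moves it with $Q_t$. Let $\xi_t^j$ be the pair formed by the ancestor and the new particle. Given the earlier generations,
\begin{equation}\label{eq:iid}
\xi_t^1,\dots,\xi_t^N\ \text{ are iid with law }\ \hat\nu_t:=\hat\phi_{t-1}\otimes Q_t .
\end{equation}
The new approximation is
\[
\hat\phi_t(f)=\frac{S_t(f)}{S_t(1)},\qquad S_t(f)=\frac1N\sum_{j=1}^N (w_tf)(\xi_t^j).
\]

Dividing $T_t$ and $w_t$ by $c_t$ changes neither $\phi_t$ nor the algorithm, so \emph{we take $c_t=1$ from now on}. With $\nu_t:=\phi_{t-1}\otimes Q_t$, this gives
\begin{equation}\label{eq:norm}
\nu_t(w_tf)=\phi_{t-1}(T_tf)=\phi_t(f).
\end{equation}

\subsection{Averaging Particle Filters}

Draw $\theta^1,\dots,\theta^M$ iid from $\rho$, and let $r=d\pi/d\rho$. Let $Y_i$ be the output of the filter run at $\theta^i$. Thus, given $\theta^i=\theta$, it has the law of $\hat\phi_{\theta,t}(f)$. The particle swarm estimate is
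\[
\widehat{\pi\phi}_t(f)=\frac1M\sum_{i=1}^M r(\theta^i)Y_i .
\]
Its error $\widehat{\pi\phi}_t(f)-\pi\phi_t(f)$ is the sum of a parameter error and a particle error,
\[
E_\Theta=\frac1M\sum_{i=1}^M r(\theta^i)m(\theta^i)-\pi(m),
\qquad
E_X=\frac1M\sum_{i=1}^M r(\theta^i)\{Y_i-m(\theta^i)\}.
\]

\section{Theoretical Results}\label{sec:results}

\subsection{Assumptions and Definitions}

The first two assumptions make the algorithm well defined and are in force throughout.

\begin{assumption}\label{a:weights}
For all $\theta$ and $t$, the weight function exists and satisfies $0<w_{\theta,t}<\infty$, and the normalizing constant $c_{\theta,t}$ is finite.
\end{assumption}

\begin{assumption}\label{a:ac}
$\pi\ll\rho$.
\end{assumption}

\begin{assumption}\label{a:equi}
The space $\Theta$ is compact, and the random function $Z_N(\theta)=\hat\phi_{\theta,t}(f)$, whose values $Y_i=Z_N(\theta^i)$ are averaged, is stochastically equicontinuous. That is, for all $\epsilon,\eta>0$ there are open sets $U_\theta\ni\theta$ such that for all large $N$, on an event of probability at least $1-\eta$,
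\[
|Z_N(\theta')-Z_N(\theta)|\le\epsilon\quad\text{for all }\theta\in\Theta,\ \theta'\in U_\theta .
\]
\end{assumption}

\begin{assumption}\label{a:bounded}
Each function $w_{\theta,t}$ is bounded. The bound may depend on $\theta$ and $t$.
\end{assumption}

Brown's Assumptions 1--5 imply our Assumptions~\ref{a:weights} and~\ref{a:bounded}, and his Assumption~6 is our Assumption~\ref{a:ac}. His Assumption~7 says that $r$ is positive and bounded. His Assumptions 8 and 9, with equicontinuity in the sense of \citet{newey}, give our Assumption~\ref{a:equi}. The identity $Y_i=Z_N(\theta^i)$ is built into his notation, and he uses it to bound each filter's error by a supremum over $\theta$. Example~\ref{ex:joint} shows that the joint law of large numbers is false without it.

Since $w_t>0$, a $\phi_t$-null set is $Q_t(x,\cdot)$-null for $\phi_{t-1}$-almost every $x$. By induction it almost surely contains no time-$t$ particle. Functions defined almost everywhere may therefore be evaluated at the particles.

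\subsection{Consistency for SISR}

Two lemmas serve for both consistency and normality. The first is dominated convergence for random measures. The second is the identity announced in the introduction.

\begin{lemma}\label{lem:dom}
Let $\nu$ be a probability measure, and let $\hat\nu$ be random probability measures, indexed by $N$, with $\hat\nu(k)\pto\nu(k)$ for every $k\in L^1(\nu)$. If complex functions $k_N$ converge pointwise to $k$ and $\sup_N|k_N|\in L^1(\nu)$, then $\hat\nu(k_N)\pto\nu(k)$.
\end{lemma}

\begin{lemma}\label{lem:cf}
Let $h_N$ be real functions on $\mathsf X^2$, and put $z_N=N\hat\nu_t(e^{\ii h_N}-1)$. If $z_N\dto z$, then
\[
\E\exp\Big(\ii\sum_{j=1}^N h_N(\xi_t^j)\Big)=\E\big[(1+z_N/N)^N\big]\longrightarrow\E e^{z}.
\]
\end{lemma}

The choice $h_N=uw_tf/N$ yields consistency.

\begin{theorem}\label{thm:sisr}
For every $\theta$, $t\ge1$ and $f\in L^1(\phi_t)$, both $S_t(f)$ and $\hat\phi_t(f)$ converge in probability to $\phi_t(f)$ as $N\to\infty$.
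\end{theorem}

\subsection{Consistency for the Particle Swarm Filter}

The following contains Theorem~4 of \citet{brown}. It needs no bound on $g_\theta$, on the weights, or on $d\pi/d\rho$.

\begin{theorem}\label{thm:lln}
Let $f\in L^1(\phi_{\theta,t})$ for all $\theta$, and let $m\in L^1(\pi)$. Under Assumptions~\ref{a:weights}--\ref{a:equi},
\[
\widehat{\pi\phi}_t(f)\pto\pi\phi_t(f)\quad\text{as }M,N\to\infty\text{ jointly.}
\]
\end{theorem}

\begin{proof}
The classical weak law gives $E_\Theta\pto0$. For every $K>0$,
\[
|y-a|\le\min\{|y-a|,\,K+|a|\}+(|y|-K)^+ .
\]
Take $y=Y_i$ and $a=m(\theta^i)$, multiply by $r(\theta^i)/M$ and sum. This gives $|E_X|\le A_K+R_K$, where $R_K=M^{-1}\sum_i r(\theta^i)(|Y_i|-K)^+$ and
\[
\E A_K=\int\pi(d\theta)\,\E\min\big\{|\hat\phi_{\theta,t}(f)-m(\theta)|,\ K+|m(\theta)|\big\}.
\]
This does not depend on $M$. It tends to $0$ as $N\to\infty$, by Theorem~\ref{thm:sisr} and dominated convergence.

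It remains to find, for each $\eta>0$, a $K$ with $\limsup\Prob(R_K>0)\le\eta$. Take the sets $U_\theta$ of Assumption~\ref{a:equi} for $\epsilon=1$, choose a finite cover $U_{\vartheta_1},\dots,U_{\vartheta_n}$ of $\Theta$, and put $K=2+\max_l|m(\vartheta_l)|$. By Theorem~\ref{thm:sisr}, $\max_l|Z_N(\vartheta_l)|\le K-1$ with probability tending to one. So, with probability at least $1-\eta-o(1)$, we have $|Z_N|\le K$ on all of $\Theta$, and then $R_K=0$.
\end{proof}

\begin{remark}\label{rem:ui}
Assumption~\ref{a:equi} was used only to remove $R_K$. It can be dropped when $f$ is bounded on $\mathsf X\times\Theta$, or more generally when $\lim_{K\to\infty}\limsup_N\E R_K=0$. The filters may then be independent or coupled in any way. It can also be dropped in the iterated limit, because Theorem~\ref{thm:sisr} gives $E_X\pto0$ for each fixed $M$.
\end{remark}

\subsection{Asymptotic Normality for SISR}

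Write $\bar f=f-\phi_t(f)$. The choice $h_N=uw_t\bar f/\sqrt N$ in Lemma~\ref{lem:cf} yields normality.

\begin{theorem}\label{thm:sisrclt}
Under Assumption~\ref{a:bounded}, for every $\theta$, $t\ge1$ and $f\in L^2(\phi_t)$,
\[
\sqrt N\{\hat\phi_t(f)-\phi_t(f)\}\dto\mathcal N(0,V_t(f)),
\]
where $V_0=0$ and $V_t(f)=V_{t-1}(T_t\bar f)+\nu_t(w_t^2\bar f^2)<\infty$.
\end{theorem}

Thus $V_{\theta,t}(f)$ is the asymptotic variance that Brown calls $\mathbb V_{\theta,1:t}(f)$. His recursion agrees with this one once $f$ is centred and the variance inherited from time $t-1$ is taken after resampling.

\subsection{A Central Limit Theorem for the Particle Swarm Filter}

Define
\[
\sigma^2=\rho\big[\{rm-\pi(m)\}^2\big],\qquad
\tau^2=\int\pi(d\theta)\,r(\theta)V_{\theta,t}(f).
\]
Theorem~8 of \citet{brown} asserts that
\begin{equation}\label{eq:brown}
\sqrt{MN}\,\{\widehat{\pi\phi}_t(f)-\pi\phi_t(f)\}\dto\mathcal N(0,\sigma^2+\tau^2).
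\end{equation}
Its proof uses independent filters and the iterated limit, and we adopt that setting. Its hypotheses imply the integrability assumed below, since they make $r$ positive and bounded and $\pi\phi_t(f^2)$ finite. The condition $\tau^2<\infty$ is needed for \eqref{eq:brown} to have a meaning.

\begin{theorem}\label{thm:clt}
Suppose that Assumption~\ref{a:bounded} holds, the pairs $(\theta^i,Y_i)$ are independent, $f\in L^2(\phi_{\theta,t})$ for $\rho$-almost every $\theta$, and $\sigma^2<\infty$.
\begin{enumerate}
\item[(a)] In the iterated limit, $\sqrt M\{\widehat{\pi\phi}_t(f)-\pi\phi_t(f)\}\dto\mathcal N(0,\sigma^2)$.
\item[(b)] If $\tau^2<\infty$, then in the iterated limit
\[
\big(\sqrt M\,E_\Theta,\ \sqrt{MN}\,E_X\big)\dto\mathcal N(0,\sigma^2)\otimes\mathcal N(0,\tau^2).
\]
In particular the sum of the two components tends to $\mathcal N(0,\sigma^2+\tau^2)$, and \eqref{eq:brown} holds as an iterated limit when $\sigma^2=0$.
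\item[(c)] If $\sigma^2>0$, then \eqref{eq:brown} fails, both as an iterated and as a joint limit.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For fixed $M$, Theorem~\ref{thm:sisr} gives $E_X\pto0$. The classical central limit theorem gives $\sqrt M E_\Theta\dto\mathcal N(0,\sigma^2)$.

(b) The pair equals $M^{-1/2}\sum_i\zeta_i^N$, with iid summands
\[
\zeta_i^N=\Big(r(\theta^i)m(\theta^i)-\pi(m),\ \ r(\theta^i)\sqrt N\{Y_i-m(\theta^i)\}\Big).
\]
Condition on $\theta^i$ and apply Theorem~\ref{thm:sisrclt} and bounded convergence. As $N\to\infty$,
\[
\zeta_i^N\dto\zeta_i=\Big(r(\theta^i)m(\theta^i)-\pi(m),\ \ r(\theta^i)V_{\theta^i,t}(f)^{1/2}G_i\Big),
\]
where the $G_i$ are iid standard normal and independent of the parameters. For fixed $M$ the pair therefore converges in law to $M^{-1/2}\sum_i\zeta_i$. The $\zeta_i$ are iid and centred with covariance $\operatorname{diag}(\sigma^2,\tau^2)$, so the classical central limit theorem applies. If $\sigma^2=0$, then $E_\Theta=0$ almost surely, which gives the last claim.

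(c) For fixed $M$ and any $K$, the convergence $E_X\pto0$ implies
\[
\limsup_{N\to\infty}\Prob\big(\sqrt{MN}\,|E_\Theta+E_X|\le K\big)\le\Prob(E_\Theta=0).
\]
The right side tends to $0$ as $M\to\infty$, because $\sqrt M E_\Theta$ has a nondegenerate normal limit. This rules out a limit law in either sense.
\end{proof}

The slip in the derivation of \eqref{eq:brown} is that the classical central limit theorem is applied to $\sqrt{MN}E_\Theta$ instead of $\sqrt M E_\Theta$.

Under the hypotheses of Theorem~\ref{thm:clt}, the iterated limits cannot be made joint (Example~\ref{ex:joint}). Uniform bounds do allow $M$ and $N$ to grow together, as the following supplement shows.

\begin{proposition}\label{prop:joint}
In Theorem~\ref{thm:clt}, suppose also that $f$, $r$ and the weights $w_{\theta,s}$ for $s\le t$, normalized so that $c_{\theta,s}=1$, are bounded uniformly in $\theta$. Let $M,N\to\infty$. Then the convergence in (a) holds if $M/N^2\to0$, and that in (b) holds if $M/N\to0$.
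\end{proposition}

\section{Examples}\label{sec:examples}

In both examples $\Theta=[0,1]$, $\pi=\rho$ is uniform, and particles are proposed from the state dynamics.

\begin{example}\label{ex:clt}
Let the state equal $\theta$ at all times, let the observations be uniform on $[0,1]$ whatever the state, and let $f(x)=x$. All weights equal one and $Z_N(\theta)=\theta$, so all nine of Brown's assumptions hold. Here $\sigma^2=1/12$ and $\tau^2=0$. The left side of \eqref{eq:brown} is
\[
\sqrt N\cdot\frac1{\sqrt M}\sum_{i=1}^M\Big(\theta^i-\frac12\Big).
\]
Its modulus tends to infinity in probability along every sequence $M,N\to\infty$. So no relation between $M$ and $N$ rescues \eqref{eq:brown}.
\end{example}

\begin{example}\label{ex:joint}
For every $\theta$, let the states be iid on $[1,\infty)$ with tail probability $1/a$ at $a$. Let the observations be binary with $g_\theta(x,1)=e^{-3x}$, and suppose that they all equal $1$. Take $t=1$ and $f(x)=e^x$. The weights are positive and bounded, $f\in L^2(\phi_1)$, $\sigma^2=0$ and $\tau^2<\infty$. If all filters share their random numbers, $Z_N$ is constant in $\theta$ and hence equicontinuous.

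Now run the filters independently. Each $Y_i$ is at least the exponential of its filter's smallest particle, and that particle exceeds $a$ with probability $a^{-N}$. Hence $\E Y_i=\infty$ for every $N$, and the estimate tends to infinity almost surely as $M\to\infty$. It therefore tends to infinity in probability if $M$ grows fast enough with $N$.

So the limits in Theorem~\ref{thm:clt}(a) and (b) need not hold jointly. Also, Theorem~\ref{thm:lln} would be false if equicontinuity were required only of some coupling of the filters, rather than of the one being averaged.
\end{example}

\section{Conclusion}

The law of large numbers for the particle swarm filter follows from one identity for characteristic functions and dominated convergence. Compactness and equicontinuity serve only to exclude very large outputs, and bounded test functions need neither. The same identity gives the fluctuations. The parameter error has size $\sigma/\sqrt M$ and the particle error has size $\tau/\sqrt{MN}$, so adding particles cannot make up for drawing too few parameters.

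\appendix
\section{Appendix}\label{app}

\subsection{Consistency of Individual Particle Filters}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Put $d_n=\sup_{N\ge n}|k_N-k|$. Given $\epsilon>0$, dominated convergence provides $n$ with $\nu(d_n)<\epsilon$. For $N\ge n$ we have $|\hat\nu(k_N)-\hat\nu(k)|\le\hat\nu(d_n)$, which is below $\epsilon$ with probability tending to one. Finally, $\hat\nu(k)\pto\nu(k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cf}]
Since $1+z_N/N=\hat\nu_t(e^{\ii h_N})$, the equality follows from \eqref{eq:iid}. The sequence $z_N$ is tight and $(1+a/N)^N\to e^a$ uniformly on compact subsets of $\mathbb C$, so $(1+z_N/N)^N\dto e^z$. These variables have modulus at most one, so their means converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sisr}]
We use induction, starting from $\hat\phi_0=\phi_0$. If $\hat\phi_{t-1}$ is consistent on $L^1(\phi_{t-1})$, then
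\begin{equation}\label{eq:nu}
\hat\nu_t(k)=\hat\phi_{t-1}(Q_tk)\pto\phi_{t-1}(Q_tk)=\nu_t(k)\quad\text{for all }k\in L^1(\nu_t).
\end{equation}
For real $u$ put $h=uw_tf$, which lies in $L^1(\nu_t)$ by \eqref{eq:norm}. The functions $N(e^{\ii h/N}-1)$ tend to $\ii h$ and are bounded in modulus by $|h|$. With $h_N=h/N$, Lemma~\ref{lem:dom} therefore gives $z_N\pto\ii u\phi_t(f)$, and Lemma~\ref{lem:cf} gives
\[
\E e^{\ii uS_t(f)}\to e^{\ii u\phi_t(f)} .
\]
Hence $S_t(f)\pto\phi_t(f)$. Dividing by $S_t(1)\pto1$ completes the step.
\end{proof}

\subsection{Asymptotic Normality for Individual Particle Filters}

\begin{proof}[Proof of Theorem~\ref{thm:sisrclt}]
We again use induction from the trivial case $t=0$. By \eqref{eq:norm}, $\nu_t(w_t^2\bar f^2)\le\|w_t\|_\infty\phi_t(\bar f^2)<\infty$. Jensen's inequality then puts $T_t\bar f=Q_t(w_t\bar f)$ in $L^2(\phi_{t-1})$, and its mean is $\phi_t(\bar f)=0$.

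For real $u$ put $h=uw_t\bar f$ and $h_N=h/\sqrt N$. Then
\[
z_N=\ii u\sqrt N\,\hat\phi_{t-1}(T_t\bar f)+\hat\nu_t(k_N),
\qquad k_N=N\big(e^{\ii h_N}-1-\ii h_N\big).
\]
By induction, $\sqrt N\hat\phi_{t-1}(T_t\bar f)\dto G\sim\mathcal N(0,V_{t-1}(T_t\bar f))$. Also $k_N\to-h^2/2$ and $|k_N|\le h^2/2$, so \eqref{eq:nu} and Lemma~\ref{lem:dom} give $\hat\nu_t(k_N)\pto-\nu_t(h^2)/2$. Slutsky's theorem and Lemma~\ref{lem:cf} now yield
\[
\E e^{\ii u\sqrt N S_t(\bar f)}\to\E e^{\ii uG-\nu_t(h^2)/2}=e^{-u^2V_t(f)/2}.
\]
It remains to note that $\hat\phi_t(f)-\phi_t(f)=S_t(\bar f)/S_t(1)$ and $S_t(1)\pto1$.
\end{proof}

\subsection{Letting Both Sample Sizes Grow Together}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
Call a random variable \emph{small} if its $L^4$ norm is $O(N^{-1/2})$ and its mean is $O(N^{-1})$, uniformly in $\theta$. We claim that $\hat\phi_s(k)-\phi_s(k)$ is small for every $s\le t$ and every $k$ bounded on $\mathsf X\times\Theta$. This is trivial for $s=0$. For the inductive step, write
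\[
S_s(k)-\phi_s(k)=\{S_s(k)-\hat\phi_{s-1}(T_sk)\}+\{\hat\phi_{s-1}(T_sk)-\phi_{s-1}(T_sk)\}.
\]
By \eqref{eq:iid}, the first term is conditionally an average of $N$ bounded, centred iid variables. It thus has mean zero and fourth moment $O(N^{-2})$. The second term is small by induction. So $S_s(k)-\phi_s(k)$ is small. With $\bar k=k-\phi_s(k)$,
\[
\hat\phi_s(\bar k)=S_s(\bar k)+\hat\phi_s(\bar k)\{1-S_s(1)\}.
\]
Bounding the factor $\hat\phi_s(\bar k)$ on the right by a constant gives the $L^4$ estimate. The Cauchy--Schwarz inequality then gives the estimate on the mean, which proves the claim.

It follows that $\zeta_1^N$ has bounded fourth moments and mean $(0,O(N^{-1/2}))$. Since $\zeta_1^N\dto\zeta_1$, its covariance tends to $\operatorname{diag}(\sigma^2,\tau^2)$. Taylor's formula shows that the characteristic function of $M^{-1/2}\sum_i(\zeta_i^N-\E\zeta_i^N)$ at $(u,v)$ is
\[
\Big(1-\frac{u^2\sigma^2+v^2\tau^2+o(1)}{2M}\Big)^M\to e^{-(u^2\sigma^2+v^2\tau^2)/2}
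\]
as $M,N\to\infty$ jointly. The centring shifts $\sqrt{MN}E_X$ by $O(\sqrt{M/N})$, which gives (b). Moreover $\sqrt M E_X=O_{\Prob}(N^{-1/2})+O(\sqrt M/N)$, which gives (a).
\end{proof}

\end{document}
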